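\documentclass[10pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}\ }
\newcommand{\op}[1]{\textsc{#1}}
\setlist{itemsep=1pt,topsep=3pt}

\begin{document}
\title{Work-Efficient Parallel Sweeps on Augmented Maps and Forests\\ in Randomized Logarithmic Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A persistent sweepline algorithm applies $n$ updates, known in advance, to a data structure and keeps every version. Sun and Blelloch build these versions in parallel with $O(n\log n)$ work and depth $O(\sqrt n\log^{1.5}n)$, or depth $\tilde O(n^\epsilon)$ for any fixed $\epsilon>0$. We reduce the depth to $O(\log n)$ with high probability, with $O(n\log n)$ expected work in the binary-forking model, for two kinds of structures with constant-time augmentations. The first is a forest of maximum degree three under links, cuts and label changes, where we build a tree-contraction hierarchy for every version. The second is an augmented map under insertions and deletions, where we build the same treaps as the sequential sweep. For maps, either the keys must be totally ordered or the neighbors of each updated key must be given. A deterministic variant takes $O(n\log n)$ work and $O(\log n\log\log n)$ depth, and gives search trees of height $O(\log n)$ in place of treaps.

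Our algorithms use the representation of the structure, and we show that this is necessary. An algorithm that only calls the update, fold and combine functions of Sun and Blelloch, and is charged their stated costs, needs $\Omega(n\log^2 n/\log(D\log n))$ work to reach depth $D$.
\end{abstract}

\section{Introduction}
Many geometric query problems are solved by moving a line across the plane and recording the state of a search tree at each event~\cite{ST}. The recorded versions are called \emph{prefix structures}. Sequentially, $n$ of them can be built in $O(n\log n)$ time. In this paper we study how to build them in parallel with the same work.

Sun and Blelloch~\cite{SB} give a general paradigm for this task. It uses three functions: one applies an event, one folds a block of events into a structure, and one combines two structures. When these cost as much as \op{Insert}, \op{Build} and \op{Union} on balanced trees, their Theorem~1 gives $O(n\log n)$ work and $O(\sqrt n\log^{1.5}n)$ depth. Recursion gives $O(\epsilon^{-1}n\log n)$ work and $\tilde O(n^\epsilon)$ depth, and their polylogarithmic-depth version takes $O(n\log^2n)$ work. The loss arises because a block of $m$ events is combined with a prefix of size about $n$, at cost $m\log(n/m+1)$, on every level of the recursion.

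Our goal is to have $O(n\log n)$ work and $O(\log n)$ depth together. We halve the sequence of events recursively, and \emph{shrink} the structure on the way down, so that a block of $m$ events sees only $O(m)$ objects. Eight rounds of tree contraction per halving are enough. The clusters formed along the way to one event then make up a complete structure of logarithmic height for that version, with no rebalancing. Every step is local, so the levels can run without global synchronization. We obtain three results, summarized in Table~\ref{tab:results}.

\begin{enumerate}
\item \textbf{Forests} (Theorem~\ref{thm:forest}). For $n$ links, cuts and label changes on a forest of maximum degree three with a constant-time augmentation, all versions can be built in $O(n\log n)$ expected work and $O(\log n)$ depth with high probability. This includes lists that are split at given elements and concatenated in a new order.
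\item \textbf{Maps} (Theorem~\ref{thm:map}). The same bounds hold for all versions of an augmented treap under insertions and deletions, for any constant-time monoid. We assume that the keys are totally ordered or that the neighbors of each updated key are given. All five sweeps of~\cite{SB} are of this kind, one of them after a trapezoidal decomposition.
\item \textbf{A lower bound} (Theorem~\ref{thm:lower}). If the three functions are black boxes charged at their stated costs, then $O(n\log n)$ work forces depth $n^{\Omega(1)}$, even for insertions into a set.
\end{enumerate}

The first two results do not cover every abstract sweep allowed in~\cite{SB}, and the third shows that no black-box algorithm could. For comparison-based maps both bounds are optimal: the last version of an insertion-only sweep sorts the keys, and starting $n$ tasks by binary forks takes $\Omega(\log n)$ depth.

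\begin{table}[t]
\centering\small
\begin{tabular}{l|l|c|c}
\hline
\textbf{Result}&\textbf{Structure}&\textbf{Work}&\textbf{Depth}\\\hline
\cite{SB}, Theorem 1&black box&$O(n\log n)$&$O(\sqrt n\log^{1.5}n)$\\
\cite{SB}, Corollary 1&black box&$O(\epsilon^{-1}n\log n)$&$\tilde O(n^\epsilon)$\\
\cite{AGK,GGB}&sets on one fixed skeleton tree&$O(n\log n)$&$O(\log^2n)$; PRAM $O(\log n)$\\
\cite{AB21}&queries on a fixed tree, changing labels&$O(n\log n)$&$O(\log^2n)$\\\hline
Theorem~\ref{thm:forest}$^*$&degree-3 forests, links and cuts&$O(n\log n)$&$O(\log n)$\\
Corollary~\ref{cor:det}&degree-3 forests, links and cuts&$O(n\log n)$&$O(\log n\log\log n)$\\
Theorem~\ref{thm:map}$^*$&treaps, insertions and deletions&$O(n\log n)$&$O(\log n)$\\
Theorem~\ref{thm:lower}&black box, charged costs&$\Omega\big(\frac{n\log^2n}{\log(D\log n)}\big)$&$D$\\\hline
\end{tabular}
\caption{\textbf{Costs of processing $n$ events.} The new upper bounds assume constant-time augmentations, and Theorem~\ref{thm:map} assumes totally ordered keys or given neighbors. A star means expected work and depth with high probability.}
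\label{tab:results}
\end{table}

\section{Related Work}
The closest earlier construction is the \emph{array-of-trees} of Atallah, Goodrich and Kosaraju~\cite{AGK}, which Goodrich, Ghouse and Bright~\cite{GGB} developed for plane sweeps. For keys from a total order, it represents all versions of a set and is built deterministically in $O(\log n)$ time on $O(n)$ CREW processors by cascading merges~\cite{ACG}. Logarithmic time for ordinary set sweeps is thus already known on a PRAM. All versions there follow one skeleton tree on the whole key set. Elements therefore cannot change order, and the versions need not satisfy the balance invariant of a dynamic search tree. Simulating the construction with binary forks gives $O(\log^2n)$ depth. Our results allow the shape to change, produce ordinary treaps, and reach $O(\log n)$ depth with binary forks.

Anderson and Blelloch~\cite{AB21} evaluate $k$ interleaved label updates and queries on a fixed $n$-vertex tree in $O(k\log(kn))$ work and $O(\log n\log k)$ depth. Batch-dynamic trees~\cite{AABDW,AB24,DD} apply $k$ links or cuts in $O(k\log(1+n/k))$ work, and De~Man and Dhulipala~\cite{DD} do so in randomized $O(\log n)$ depth. These structures produce the version at the end of a batch. Their cost has the same form as that of \op{Union}, so using them block by block meets the same loss as in~\cite{SB}.

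Recursing on time while reducing the untouched part of a graph is an idea of Eppstein~\cite{Epp}, used in later sequential offline algorithms~\cite{KL,PSS}. Tree contraction is due to Miller and Reif~\cite{MR}. Our hierarchies are rake-compress trees~\cite{ABV}, with augmentations in the style of topology trees~\cite{Fre}, and contraction by maximal independent sets appears in~\cite{AB24}. We also use the greedy independent set in random order~\cite{BFS}, the counting of increasing paths in its analysis~\cite{NO}, and asynchronous pipelining~\cite{BR,BFGS}. What we add is to run the time recursion and the contraction as one local process, and to use its output to parallelize path copying. Our lower bound is related to the depth--weight tradeoff of Dinitz, Elkin and Solomon~\cite{DES} for spanning trees of points on a line. Our edge costs are different, and we give a direct proof.

\section{Preliminaries}
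\para{Notation.} Logarithms are binary. A bound holds \emph{with high probability} (whp) if, for every constant $c$, it holds with probability at least $1-n^{-c}$, with a hidden constant depending on $c$.

\para{Parallel Cost Model.} We use the binary-forking model~\cite{BFGS}. Threads share a memory of $O(\log n)$-bit words. In unit time a thread can fork, allocate memory, perform a test-and-set, or draw a random word. \emph{Work} counts instructions, and \emph{depth} is the length of the longest dependent chain. Work $W$ and depth $D$ give time $O(W/P+D)$ whp on a $P$-processor CRCW PRAM~\cite[Theorem 2.1]{BFGS}. A task that waits for $O(1)$ messages can be launched by its last sender using $O(1)$ test-and-sets, so waiting costs no extra work.

We use the following primitives (see~\cite{BFGS}). Prefix sums take $O(n)$ work and $O(\log n)$ depth. Sorting and generating a random permutation take $O(n\log n)$ expected work and $O(\log n)$ depth whp. Deterministic sorting takes $O(n\log n)$ work and $O(\log n\log\log n)$ depth~\cite{CR}.

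\para{Sweepline Algorithms.} A sweep has events $p_1,\dots,p_n$, an initial structure $t_0$ and an update function $h$. Its prefix structures are $t_i=h(t_{i-1},p_i)$. They may share memory. The paradigm of~\cite{SB} also has a fold function $\rho$ and an associative combine function $f$, where $f(t,\rho(s))$ is the result of applying the sequence of events $s$ to $t$.

\para{Forest Sweeps.} A \emph{forest sweep} has $n$ events on a set $V$ of at most $2n$ consecutively numbered vertices. Each vertex has three \emph{ports} and a label of $O(1)$ words. Initially there are no edges. A \op{Link} event joins free ports of two vertices in different trees, a \op{Cut} event removes the edge between two given ports, and a \op{Relabel} event replaces a label. Each event \emph{touches} the one or two vertices that it names. Let $F_i$ be the labeled forest after event $i$. By adding null events we assume that $n$ is a power of two.

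A \emph{piece} is a nonempty connected vertex set with at most three edges leaving it. These edges are its \emph{exits}, each named by the vertex and port at its inner end. A \emph{constant-time augmentation} gives each piece a \emph{summary} of $O(1)$ words, determined by its vertices, labels, inner edges and exits. The summary of a single vertex must be computable in $O(1)$ time. If the union of two disjoint adjacent pieces is a piece, its summary must be computable in $O(1)$ time from theirs and the connecting edge.

A \emph{hierarchy} of a forest is a family of pieces with at most two exits each, called \emph{clusters}. The trees of the forest are the root clusters. Each cluster $C$ has a \emph{center} $v\in C$, and its children are the components of $C-v$. A cluster stores its summary and exits, its center with that vertex's label and edges, and a pointer to the child, if any, at each port of the center.

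\para{Map Sweeps.} A \emph{map sweep} starts from the empty map. Event $i$ either inserts a new entry $x_i$, whose key is not present, or deletes an entry $x_i$, identified by the event that inserted it. Let $S_i$ be the ordered set of \emph{live} entries after event $i$. Two entries keep their relative order while both are live. The \emph{neighbors} of event $i$ are the entries of $S_i$ just before and just after the position of $x_i$, where they exist. Each entry has a base value in a monoid, which need not be commutative. Base values and products take $O(1)$ words and $O(1)$ time. An \emph{augmented} search tree stores at each node the in-order product over its subtree~\cite{PAM}.

Given distinct priorities, the \emph{treap} of an ordered set is the unique binary search tree in which each parent has higher priority than its children. With random priorities, a treap on at most $n$ entries has height $O(\log n)$ whp and in expectation~\cite{SA}.

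\section{Prefix Structures Using Tree Contraction}
\label{sec:forest}
We call the intervals obtained by repeatedly halving $\{1,\dots,n\}$ \emph{dyadic}. For a dyadic interval $I$, let $F_I$ be the forest of edges present in every $F_i$ with $i\in I$. Edges created by different \op{Link} events count as different edges. A vertex is \emph{pinned} in $I$ if an event in $I$ touches it.

While processing $I$, the algorithm keeps a set $X\subseteq V$ of remaining vertices with two invariants.
\begin{enumerate}[label=(I\arabic*)]
\item Each vertex outside $X$ has the same label and the same edges in all $F_i$ with $i\in I$.
\item Each component of $F_I-X$ has at most two exits and has been built as a cluster.
\end{enumerate}
The \emph{contracted forest} has vertex set $X$. It has the edges of $F_I$ within $X$, and for each component of $F_I-X$ with two exits, an edge between their outer ends. It is a forest of maximum degree three.

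A vertex of the contracted forest is \emph{eligible} if it is not pinned and has degree at most two there. In a \emph{round}, each vertex draws a fresh uniform \emph{rank} from $\{1,\dots,16n\}$, with ties broken by vertex number. We choose a maximal independent set of the eligible vertices, greedily in increasing order of rank. Each chosen vertex $v$ leaves $X$. It becomes the center of a new cluster whose children are the components of $F_I-X$ that were adjacent to it.

\para{A Parallel Sweep by Shrinking.} The algorithm starts with $I=\{1,\dots,n\}$ and $X=V$. It performs the first two steps if $|I|>1$, and the third otherwise.
\begin{enumerate}
\item \textbf{Shrink.} Perform eight rounds.
\item \textbf{Split.} For each half $I'$ of $I$, copy the contracted forest, add the \emph{new} edges $F_{I'}\setminus F_I$, and recurse. Clusters are shared between the copies.
\item \textbf{Finish.} Regard no vertex as pinned, and perform sixteen rounds.
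\end{enumerate}
Let $H_i$ consist of the clusters built in the intervals that contain $i$.

\begin{theorem}
\label{thm:forest}
For any forest sweep with $n$ events and a constant-time augmentation, the algorithm can be implemented in $O(n\log n)$ expected work and $O(\log n)$ depth whp. For every outcome of the random choices, its output takes $O(n\log n)$ words, each $H_i$ is a hierarchy of $F_i$, and:
\begin{enumerate}[label=(\alph*)]
\item $H_i$ has height at most $8\log n+16$, and any set of $k\ge1$ vertices meets $O(k\log(n/k+1))$ of its clusters;
\item given $i$ and $v$, the clusters of $H_i$ containing $v$ can be listed in $O(\log n)$ time.
\end{enumerate}
\end{theorem}

\begin{proof}
We first analyze the output, and then the implementation.

\para{Invariants.} Both hold at the start. A vertex that leaves in Shrink is not pinned, so it satisfies (I1). In Finish, (I1) is trivial. The vertices leaving in one round are independent in the contracted forest, so no two of them share an edge or an adjacent component. Each therefore forms a separate new component, whose number of exits is its degree in the contracted forest. This gives (I2). We compute the new summary by attaching the children to the center one at a time. A child has at most two exits, so this never increases the number of exits, and all intermediate sets are pieces. By (I1), the cluster is the same piece in every $F_i$ with $i\in I$.

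In Split, a new edge is present in some versions of $I$ and absent in others. By (I1), both its ends lie in $X$. Hence the components outside $X$ and their exits do not change.

\para{Size.} We claim that $|X|\le16m$ on entering an interval of length $m$. This holds at the root. Suppose that a round of Shrink starts with $N$ vertices. A forest has at least as many leaves as vertices of degree three, and at most $2m$ vertices are pinned. So at least $N/2-2m$ vertices are eligible. They have degree at most two, so a maximal independent set contains at least a third of them. At most $5N/6+2m/3$ vertices remain. After eight rounds their number is at most
\[
(5/6)^8\cdot16m+6\cdot\frac{2m}{3}\le 8m=16\cdot\frac m2 ,
\]
which proves the claim. Finish starts with at most sixteen vertices, and each round removes at least one until none is left. Thus $H_i$ is a hierarchy of $F_i$.

A child is built in an earlier round than its parent, which gives the height bound. An interval of length $m$ builds at most $16m$ clusters, and at most $16k$ of them meet a given set of $k$ vertices. Summing $16\min(k,m)$ over $m=1,2,4,\dots,n$ proves (a).

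\para{Preprocessing.} Sort the pairs $(v,i)$ such that event $i$ touches $v$, together with a pair $(v,0)$ for every vertex. Using prefix sums, store with each pair the label and edges of $v$ after event $i$. Each \op{Cut} can now find its \op{Link}, so we know the interval of versions in which each edge exists. We call this its lifetime.

For a vertex $v$ and a dyadic interval $I$, the pairs $(v,i)$ with $i\in I$ form a possibly empty run of the sorted array. For each dyadic length, $O(1)$ more prefix sums find where each nonempty run divides between the two halves of its interval, and store this position with its first pair. We treat all lengths in parallel. Given the position of the run of $(v,I)$, we can then find in $O(1)$ time whether $v$ is pinned and the runs for both halves. The label and edges of $v$ in $F_{\min I}$ are stored with the first pair of the run or the pair before it. The lifetimes then identify the edges at $v$ that are new in either half.

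An edge is new in $I'$ only if $I'$ is a maximal dyadic interval within its lifetime. For each length, at most one such interval is a left half and at most one is a right half. We allocate two \emph{meeting cells} for each edge and length, so that both ends of a new edge can compute the same address. Apart from the sort, all of this takes $O(n\log n)$ work and $O(\log n)$ depth.

\para{Local execution.} A \emph{stage} is a round or a Split. Every branch of the recursion has the same sequence of $q=9\log n+16$ stages. We use one \emph{record} for each stage, each interval at that stage, and each vertex of its contracted forest. By the size bound, a stage has at most $16n$ records. A record holds its vertex, interval and run. For each port it holds the adjacent cluster, if any, and the address and port of the neighboring record, if any. It also has $O(1)$ mailboxes, which can receive messages as soon as it is allocated.

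The records of the first stage are initialized directly and started by a parallel loop. In a round, a record acts as follows once it is started.
\begin{enumerate}[label=(\roman*)]
\item It sends its rank and eligibility to its neighbors, and waits for theirs.
\item If it is eligible, it waits for the decisions of its eligible neighbors that precede it in rank order, and leaves exactly when none of them does. If it is not eligible, it stays. A record that stays allocates its \emph{successor} for the next stage. It sends its decision, and the address of any successor, to its neighbors.
\item It waits for the decisions of all its neighbors. If it leaves, they all stay. It then builds its cluster, and sends each neighbor a pointer to the cluster together with the successor address and port of the other neighbor, if there is one.
\item If it stays, it waits for these messages from its leaving neighbors, fills in its successor, and starts it.
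\end{enumerate}
In a Split, a record allocates two successors. It exchanges their addresses with its neighbors and, through the meeting cells, with the other ends of its new edges. These are at most nine records, and the relation is symmetric. It then fills in and starts both successors.

There is no barrier between stages. Each record takes $O(1)$ work and space, for a total of $O(n\log n)$. Termination is reported back from successors to predecessors, which adds $O(\log n)$ depth.

\para{Depth.} Measure time along the longest chain of dependences, from a point at which the first stage has been started. Let $\alpha(x)$ and $\omega(x)$ be the times at which record $x$ starts and finishes. Set
\[
\Phi_r=\sum_{x\text{ in stage }r}2^{\alpha(x)},\qquad
\Psi_r=\sum_{x\text{ in stage }r}2^{\omega(x)} .
\]
Then $\Phi_1\le16n$ and $\Phi_{r+1}\le2\Psi_r$. We take the time unit to be a sufficiently large constant number of instructions. For a Split this gives $\Psi_r\le20\Phi_r$.

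In a round, $x$ finishes $O(1)$ instructions after all records within distance two have decided. Following the waits in (ii) backwards, we find a path $u_1,\dots,u_k$, with $k\ge1$ and nondecreasing ranks, and a record $y$, such that $y$ is within distance one of $u_1$, $x$ is within distance two of $u_k$, and
\[
\omega(x)\le\alpha(y)+k .
\]
Condition on the ranks of all earlier stages. This fixes the contracted forests of stage $r$ and their start times. For given $y$ and $k$, there are at most $4\cdot3^{k-1}\cdot10$ choices of the path and $x$. Since $k\le|V|\le16n$, the ranks along a fixed path are nondecreasing with probability
\[
\binom{16n+k-1}{k}(16n)^{-k}\le\frac{2^k}{k!}.
\]
Hence the conditional expectation of $\Psi_r$ is at most
\[
\Phi_r\sum_{k\ge1}40\cdot3^{k-1}\cdot 2^k\cdot\frac{2^k}{k!}\le\gamma\,\Phi_r,\qquad\text{where }\gamma=14e^{12}.
\]
By induction, $\mathbb E\,\Psi_r\le16n(2\gamma)^r$. By Markov's inequality, some record finishes after time $t$ with probability at most $16nq(2\gamma)^q2^{-t}$. As $q=O(\log n)$, this is at most $n^{-c}$ for some $t=O((c+1)\log n)$.

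\para{Navigation.} We keep the records, each with pointers to its successors or to the cluster it built. For (b), follow the records of $v$ from the first stage, always taking the half that contains $i$, until $v$ leaves. This gives the smallest cluster containing $v$. The neighbors of that last record are the outer ends of the exits of the cluster. If there are none, the cluster is a root. Otherwise its parent is built when the first of them leaves, so we follow their records from the current stage and repeat. We spend $O(1)$ time per stage.
\end{proof}

Randomness is used only for sorting and for breaking symmetry in a round.

\begin{corollary}
\label{cor:det}
For any forest sweep with $n$ events and a constant-time augmentation, hierarchies with the properties in Theorem~\ref{thm:forest} can be built deterministically in $O(n\log n)$ work and $O(\log n\log\log n)$ depth.
\end{corollary}
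The proof is in Appendix~\ref{app:det}.

\para{Answering Queries.} Two vertices are connected in $F_i$ exactly when they have the same root cluster. For other queries, define the \emph{branches} of $v$ to be the components of $F_i-v$ adjacent to $v$. Each is a piece with one exit.

\begin{lemma}
\label{lem:path}
Given the output of Theorem~\ref{thm:forest} or Corollary~\ref{cor:det}, and vertices $u,w$ in one tree of $F_i$, we can list the $\ell$ vertices of the path from $u$ to $w$, with the summaries of all their branches, in $O(\ell+\log n)$ sequential time.
\end{lemma}
\begin{proof}
List the clusters containing $u$ or $w$, and descend recursively from their root. A call on a cluster $C$ receives, for each exit, the summary of the component of $F_i-C$ beyond it. Each branch of the center $v$ is a child of $C$, one of these components, or the union of one of each. So the branch summaries take $O(1)$ time. For a child, the component beyond its exit toward $v$ is $v$ together with the other branches of $v$. Its second exit, if any, is an exit of $C$. So the arguments for a child also take $O(1)$ time.

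A call also receives two \emph{terminals} and lists the path in $C$ between them. A terminal is $u$, $w$, or an exit of $C$, which stands for its inner end. If both are exits, they are different exits. The stored exits and the two lists tell us in $O(1)$ time whether a terminal is at $v$ or in which child it lies. If both lie in the same child, we recurse there. Otherwise the path passes through $v$, and we output $v$. For each terminal lying in a child, we recurse in path order with that terminal and the exit of the child toward $v$.

No cluster is visited twice, and $\ell$ calls output their center. In any other call both terminals lie in one child. A child shares at most one exit with $C$, so one of the terminals is $u$ or $w$. Only $O(\log n)$ clusters contain $u$ or $w$.
\end{proof}

Taking $u=w$ answers a subtree query on any version in $O(\log n)$ time. Thus $n$ interleaved updates, connectivity queries and subtree queries on a forest of maximum degree three can be evaluated within the bounds of Theorem~\ref{thm:forest}.

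\section{Augmented Maps Using Forest Sweeps}
A hierarchy of a path is a binary search tree, which is all that queries need. A library of augmented maps also needs a balance invariant in order to apply \op{Insert} or \op{Union} to a version later. We therefore also construct treaps, one of the schemes supported by the join-based algorithms~\cite{Join}. Give the entries priorities by a random permutation, and let $T_i$ be the augmented treap of $S_i$. The algorithm has four steps.
\begin{enumerate}
\item \textbf{Locate.} Find the neighbors of every event, unless they are given.
\item \textbf{Order.} Sweep the path of live entries to get a search tree for every $S_i$.
\item \textbf{Compare.} Query these trees to find the edges in which $T_{i-1}$ and $T_i$ differ.
\item \textbf{Copy.} Sweep the treap itself as a forest, and let every event copy its paths independently.
\end{enumerate}

\begin{theorem}
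\label{thm:map}
Consider a map sweep with $n$ events and a constant-time monoid. Suppose that the keys come from a total order with constant-time comparisons, or that the neighbors of every event are given.
\begin{enumerate}[label=(\alph*)]
\item Within the bounds of either Theorem~\ref{thm:forest} or Corollary~\ref{cor:det}, we can build augmented search trees for $S_1,\dots,S_n$. Each has one node per live entry and height $O(\log n)$, and any $k\ge1$ of its nodes have $O(k\log(n/k+1))$ ancestors.
\item We can build the augmented treaps $T_1,\dots,T_n$, with shared nodes, in $O(n\log n)$ expected work and $O(\log n)$ depth whp.
\end{enumerate}
\end{theorem}
\begin{proof}
We treat the steps in turn. Each auxiliary sweep is laid out by prefix sums and padded to at least $n$ events.

\para{Locate.} Sort all entries by key, and link them into one path with every entry labeled dead. Then let event $i$ relabel $x_i$ as live or dead. The summary of a piece is its first and last live entry. Lemma~\ref{lem:path} with $u=w=x_i$ gives the neighbors of event $i$.

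\para{Order.} Keep the live entries in a path, using a left and a right port. Given its neighbors, an event becomes at most three cuts and links. The summary of a piece is the product of its base values. A cluster is an interval of $S_i$, and its children are the parts to the left and right of its center. So the clusters of the live path form an augmented search tree. If $S_i$ is nonempty, it contains $x_i$ or a neighbor, from which Theorem~\ref{thm:forest}(b) finds the root. This proves (a). For the next step, we also keep the maximum priority in each summary.

\para{Compare.} We hang each treap from a sentinel vertex. Write $x=x_i$, and let $T^+$ and $T^-$ be the trees among $T_{i-1},T_i$ with and without $x$. In $T^+$, let $a$ and $b$ be the nearest entries to the left and right of $x$ with higher priority than $x$. The parent $y$ of $x$ has the lower priority among those of $a,b$ that exist. If neither exists, $y$ is the sentinel.

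Let $R$ be the left spine of the right subtree of $x$. It consists of the left-to-right priority maxima of the entries strictly between $x$ and $b$, or of all entries after $x$ if $b$ does not exist. Define $L$ symmetrically. We obtain $T^-$ by removing $x$ and merging $L$ and $R$, by decreasing priority, into one path below $y$. This path continues to the right from an entry of $L$ and to the left from an entry of $R$. No other edge changes. So $y$, $L$ and $R$ determine the $O(|L|+|R|+1)$ changed edges.

The $j$th entry after $x$ lies in $R$ exactly when, among $x$ and the next $j$ entries, $x$ has the highest priority and that entry has the second highest. Therefore $\mathbb E|R|\le\sum_{j\ge1}1/(j(j+1))=1$, and likewise $\mathbb E|L|\le1$.

In the search tree from Order, the maximum priorities let us find $a$ and $b$ in $O(\log n)$ time. The entries between $x$ and $b$ form $O(\log n)$ single nodes and subtrees. One scan finds, for each of them, the maximum priority $\theta$ preceding it in this range. In a subtree, we stop if its maximum is below $\theta$. Otherwise we test its root and recurse on both children in parallel. For the right child, we raise $\theta$ to account for the left child and the root. Every call that does not stop has an entry of $R$ in its subtree. Concatenating linked lists thus gives $R$ in $O((|R|+1)\log n)$ work and $O(\log n)$ depth. We find $L$ in the same way. Writing out the changed edges then takes time proportional to at most the height of $T^+$.

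\para{Copy.} We form a forest sweep with parent, left and right ports. For each map event $i$, it cuts the edges that are in $T_{i-1}$ but not $T_i$, and then links those in $T_i$ but not $T_{i-1}$. Every intermediate graph is a subgraph of one of these trees. Finally it \emph{marks} the neighbors of event $i$, and $x_i$ if it is live. To mark an entry, we relabel it with a \emph{stamp} equal to the index of that \op{Relabel} event. Initial stamps are distinct and negative. The sweep has $O(n)$ events in expectation and always $O(n^2)$. Hence Theorem~\ref{thm:forest} processes it in $O(n\log n)$ expected work and $O(\log n)$ depth whp.

The summary of a piece has two parts. First, its exits at child ports cut its in-order sequence into at most four strings. We store these exits in order and the product of each string, where the sentinel contributes the identity. Second, we store the largest stamp, and all distances among the vertex carrying it and the inner ends of the exits. To unite two pieces, we substitute the lower one at the appropriate exit of the upper one, and add distances across the connecting edge. This takes $O(1)$ time.

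Let $U_i$ be the set of entries whose subtree in $T_i$ contains an entry marked by event $i$. We claim:
\begin{equation}
\label{eq:same}
\text{every } z\in S_i\setminus U_i \text{ lies in } S_{i-1}\text{ and has the same subtree in }T_{i-1}\text{ and }T_i .
\end{equation}
The subtree of $z$ is the treap on the maximal run of consecutive live entries in which $z$ has the highest priority. In $S_i$ this run contains neither $x_i$ nor a neighbor of event $i$. So the position of $x_i$ is neither inside the run nor next to it. The run and the entries bounding it are therefore the same in $S_{i-1}$, which proves~\eqref{eq:same}.

Each event $i$ now applies Lemma~\ref{lem:path} to the paths from its marked entries to the sentinel. Merging these at most three paths from the top, it allocates one node $(y,i)$ for each $y\in U_i$. The branches at the child ports of $y$ are its two subtrees, so their summaries give the augmented value of this node. For each stamp $\sigma$ that it issues, the event stores an array $B_\sigma$. The element $B_\sigma[d]$ is the new node for the $d$th ancestor of the stamped entry, starting at $d=0$.

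After all events have done this, we set the child pointers. Let $z$ be a child of $y\in U_i$ in $T_i$. If $z\in U_i$, we point to $(z,i)$. Otherwise, let $j<i$ be the last earlier event with $z\in U_j$. It exists because $z$ was marked when it was inserted. By~\eqref{eq:same}, the subtree of $z$ is the same in $T_j,\dots,T_i$. Event $j$ marks one of its entries, and events $j+1,\dots,i$ mark none. So its largest stamp $\sigma$ was issued by event $j$. The branch summary gives both $\sigma$ and the distance $d$ from the stamped entry to $z$. This distance is the same in $T_j$, so $B_\sigma[d]=(z,j)$, and we point there.

By induction on subtree size, $(y,i)$ is the root of a correct copy of the subtree of $y$ in $T_i$. The root of a nonempty $T_i$ lies in $U_i$, so all versions have been built. Event $i$ spends $O(\log n+\operatorname{height}(T_i))$ time on its paths and pointers. The height bound for treaps, with a union bound over the versions, proves (b).
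\end{proof}

\section{2D Range, Segment and Rectangle Queries}
The five sweeps of~\cite{SB} are \emph{RangeSwp}, \emph{SegSwp} and \emph{RecSwp}, and the counting structures \emph{SegSwp*} (for axis-parallel segments) and \emph{RecSwp*}. As in that paper, we assume that coordinates do not tie and that input segments do not intersect.

\begin{corollary}
RangeSwp, RecSwp, SegSwp* and RecSwp* on $n$ objects can be built within the bounds of either Theorem~\ref{thm:forest} or Corollary~\ref{cor:det}. So can SegSwp, given the segments directly above and below each endpoint. The counting queries of~\cite{SB} take $O(\log n)$ time. Listing $k$ results takes $O(\log n+k)$ time for segments, and $O(\log n+k\log(n/k+1))$ time for points and rectangles.
\end{corollary}
\begin{proof}
After the events are sorted, each inserts or deletes at most two entries of a map augmented by a sum or a maximum. The keys are ordered by $y$-coordinate, except in \emph{SegSwp}, where the neighbors are given. Apply Theorem~\ref{thm:map}(a).

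A query finds its versions by binary search. Counting follows $O(1)$ search paths. Listing segments reports a contiguous range of a search tree. For points and rectangles, the query lists the entries in a key range whose value exceeds a threshold, and skips subtrees with a smaller maximum. It visits only two search paths, the ancestors of reported nodes, and their children.
\end{proof}

The extra input for \emph{SegSwp} is given by the trapezoidal decomposition, which takes $O(\log n)$ time on $O(n)$ CREW processors~\cite{ACG}. Simulated with binary forks, that step takes $O(n\log n)$ work and $O(\log^2n)$ depth.

\section{A Lower Bound for Black-Box Sweeps}
A \emph{black-box} algorithm starts with $t_0$ and creates structures only by calling $h$, $\rho$ and $f$. It may choose the calls adaptively and at random. Call a sweep \emph{growing} if its structures have nonnegative integer sizes with $|t_i|=i$ for $0\le i\le n$ and
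\[
|t|\le|h(t,p)|\le|t|+1,\qquad|\rho(s)|\le|s|,\qquad\max(|t|,|t'|)\le|f(t,t')|\le|t|+|t'|.
\]
An example is \op{Insert}, \op{Build} and \op{Union} on $n$ distinct keys. We charge the costs assumed in~\cite{SB}: $\log(|t|+2)$ for $h(t,p)$, $|s|\log(|s|+1)$ for $\rho(s)$, and $b\log(a/b+1)$ for $f$ on operands of sizes $a\ge b\ge1$. Everything else is free. The bound below concerns these charges. A particular implementation may run faster on particular arguments.

\begin{theorem}
\label{thm:lower}
Suppose that an execution of a black-box algorithm builds all prefix structures of a growing sweep with $n\ge16$ events, and has no chain of more than $D$ dependent calls. Then its total charge is
\[
W=\Omega\left(n\log n+\frac{n\log^2n}{\log(D\log n)}\right).
\]
\end{theorem}
\begin{proof}
We give the result $x$ of each call a parent $\pi(x)$. It is $t$ for $h(t,p)$, it is $t_0$ for $\rho(s)$, and it is a larger operand for $f$. Associate with the call the real interval $(|\pi(x)|,|x|]$, and let $\ell$ be its length. If $\ell\ge1$, the call is charged at least
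\begin{equation}
\label{eq:charge}
\ell\cdot\max\{1,\log(|x|/\ell)\}.
\end{equation}
For $h$ we have $\ell=1$, and for $\rho$ we have $\ell=|x|\le|s|$, so these cases are immediate. For $f$, we have $\ell\le b\le a$ and $|x|=a+\ell$, and $z\log(a/z+1)$ increases with $z$.

Following parents from $t_i$ gives at most $D$ intervals that partition $(0,i]$. One of them is nonempty and ends at $i$. By~\eqref{eq:charge}, its charge is at least $\frac12\log i$, whether $\ell\le\sqrt i$ or $\ell>\sqrt i$. These calls are distinct for different $i$, so $W=\Omega(n\log n)$.

For the second term we may assume that $W\le n\log^2n$. Let $K=\lceil16D\log^2n\rceil$, and fix an integer $s\ge1$ with $sK\le\sqrt n$. Call an interval \emph{short} if $\ell<s$, \emph{medium} if $s\le\ell<sK$, and \emph{long} otherwise. Put $\lambda=2sD$. By~\eqref{eq:charge}, the number of long intervals is at most $W/(sK)\le n/(8\lambda)$.

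Since $\lambda\le\sqrt n/8$, the range $(n/2,n]$ contains at least $n/(4\lambda)$ disjoint windows $(i-\lambda,i]$ with integer $i$. At least $n/(8\lambda)$ of them contain no right endpoint of a long interval. Consider such a window. It is covered by intervals from the chain of $t_i$ whose right endpoints lie in the window. None of these is long, and the short ones have total length at most $sD=\lambda/2$. So the medium ones have total length at least $\lambda/2$.

Summing over the windows, the medium intervals ending above $n/2$ have total length at least $n/16$. Each has $|x|/\ell\ge\sqrt n/2\ge n^{1/4}$. By~\eqref{eq:charge}, they are charged at least $(n\log n)/64$ in total.

Now take $s=K^j$ for $0\le j<J$, where $J=\lfloor\log n/(2\log K)\rfloor$. No interval is medium for two values of $j$, so $W\ge Jn(\log n)/64$. Together with the first term, this gives $W=\Omega((J+1)n\log n)$. The theorem follows because $\log K=O(\log(D\log n))$.
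\end{proof}

For fixed $0<\epsilon<1$ and large $n$, depth $\tilde O(n^\epsilon)$ thus requires charge $\Omega(\epsilon^{-1}n\log n)$, which matches Corollary~1 of~\cite{SB}. Polylogarithmic depth requires charge $\Omega(n\log^2n/\log\log n)$, already on the insertion-only sweeps covered by Theorem~\ref{thm:map}.

\section{Conclusion}
The tradeoff between work and depth in the sweepline paradigm of Sun and Blelloch is forced by its black-box interface. For forests of maximum degree three, and for maps with totally ordered keys or known neighbors, contraction avoids it. With constant-time augmentations, all versions can be built in $O(n\log n)$ expected work and $O(\log n)$ depth whp. We have not implemented the algorithms or tried to optimize their constants.

\appendix
\section{Proof for Corollary~\ref{cor:det}}
\label{app:det}
\begin{proof}
We use the deterministic sort of~\cite{CR} in the preprocessing. In each round, we replace the random ranks by a proper coloring of the contracted forest, obtained by deterministic coin tossing~\cite{CV,GPS}.

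Start with the vertex numbers as colors. In one reduction step, a record forms a pair for each of its three ports. The pair consists of the lowest bit position at which its color differs from that of the neighbor at this port, and its own bit at that position. For a port with no neighbor it uses position zero. The three pairs, in port order, are its new color. Suppose that adjacent records $u$ and $v$ received the same new color, and consider the pair that $u$ formed for $v$. Since $v$ has the same pair, their old colors agree at the stated position, contrary to its choice. So the coloring stays proper.

A step turns $b$-bit colors into $3(\lceil\log b\rceil+1)$-bit colors. After three steps there are $O((\log\log\log n)^3)=O(\log\log n)$ colors. Each step takes $O(1)$ work per record and communicates only with neighbors. Bit positions are read from a table of size $O(n)$, built in $O(n\log n)$ work and $O(\log n)$ depth.

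Colors strictly increase along a chain of dependent decisions in step (ii). Hence each stage finishes at most $O(\log\log n)$ time after its last record starts. Over the $O(\log n)$ stages, the depth is $O(\log n\log\log n)$. The other parts of the proof of Theorem~\ref{thm:forest} hold for arbitrary ranks.
\end{proof}

\end{document}
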